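# A short proof of weight consistency in tree-based thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the mixing weights estimated in tree-based Empirical Bayes thresholding. An array of $n$ independent coefficients, each drawn from a mixture of an atom at zero and a fixed symmetric density, is observed in standard Gaussian noise and split into data-dependent rectangles. Evers and Heaton (2009) showed that the weights fitted by marginal maximum likelihood are uniformly consistent, provided that the true weights are asymptotically constant on each rectangle and the smallest rectangle grows faster than $\log n$.

We give a simpler, self-contained proof. Concavity reduces an error in one region to a comparison of the likelihood at two fixed points. The ratio of these two likelihoods has an explicit mean, and Markov's inequality then gives an exponential bound. The proof does not differentiate the likelihood, and it does not need the true weights to vary continuously or to stay away from 0 and 1.

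*Key words and phrases.* Classification and regression tree; Consistency; Empirical Bayes; Likelihood ratio; Thresholding.

## 1. Introduction

In many estimation problems the signal is sparse in some places and dense in others. Suppose that on a grid $I=\{1,\dots,n_1\}\times\cdots\times\{1,\dots,n_d\}$ of $n=n_1\cdots n_d$ sites we observe

$$
X_i=\mu_i+\epsilon_i,\qquad i\in I, \tag{1}
$$

with independent $N(0,1)$ errors $\epsilon_i$. The EbayesThresh procedure of Johnstone and Silverman (2004) estimates the proportion of non-zero $\mu_i$ and converts this weight into a threshold. The TreeThresh procedure of Evers and Heaton (2009) first divides the grid into rectangles, in the manner of Breiman et al. (1984), and then fits one weight in each. Its theoretical support is a theorem stating that the fitted weights are uniformly consistent when the regions are large enough and nearly homogeneous.

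The proof of Evers and Heaton, the only one we know of, is a local analysis of the loglikelihood. It bounds three derivatives, controls the score uniformly over rectangles by an exponential inequality, and moves the score to a common weight by the mean value theorem. It then repeats the uniform argument for the second derivative and deduces that a maximum lies nearby. We keep their count of the rectangles and replace all these other steps by one likelihood ratio calculation.

The ingredients of this calculation have a history. Johnstone and Silverman (2004) locate the fitted weight through the sign of the monotone score, whose moments they study to obtain tail bounds. Pinelis (2016, sec. 6) derives exponential tail bounds from concavity of the loglikelihood for identically distributed observations. The comparison of a density with its average with the true density goes back to work on convex models by Pfanzagl (1988) and van de Geer (1993); see Patilea (2001) for misspecified models. Our identity (7) is an exact form, for a line segment of densities, of the projection inequality of Li (1999, Theorem 4.3). Finally, Wager and Walther (2015) compare a fitted regression tree with the population averages over its own leaves, as we do for the weights. What we add is the observation that the identity is linear in the true weight, so that an inhomogeneous region is no harder to treat than a homogeneous one. None of these earlier results is assumed in the proof.

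Section 2 sets out the model and section 3 the regional estimates. The theorem is stated and discussed in section 4, and section 5 concludes. The complete proof is in appendix A.

## 2. Thresholding

Fix a symmetric probability density $\gamma$. The $\mu_i$ are independent of each other and of the errors, with priors

$$
f_{\text{prior}}(\mu_i)=(1-w_i)\delta_0+w_i\gamma(\mu_i). \tag{2}
$$

Let $\phi$ be the standard normal density and put $g=\gamma*\phi$. The $X_i$ are then independent, and $X_i$ has the positive density $f_{w_i}$, where

$$
f_w=(1-w)\phi+wg .
$$

We measure the separation of the two components by

$$
c=\int\frac{(g-\phi)^2}{g+\phi}.
$$

Both densities are continuous, and $g(0)<\phi(0)$ because $\phi$ has a strict maximum at zero. Hence $0<c\le 2$.

Under the prior with weight $w$, the posterior median of $\mu$ given $X=x$ is zero for $|x|$ up to a threshold $T(w)$. For $n\ge2$, the fitted weight is required to be at least $w_n^*$, the weight for which $T(w_n^*)=\sqrt{2\log n}$.

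## 3. Tree-based thresholding

A *rectangle* is a non-empty set $\{i\in I: a_j\le i_j\le b_j,\ j=1,\dots,d\}$. Recursive splitting along the coordinates partitions $I$ into rectangles, and we need to know nothing else about the splitting rule.

For a non-empty $P\subseteq I$ write

$$
L_P(w)=\prod_{i\in P}f_w(X_i),\qquad \bar w(P)=\frac1{|P|}\sum_{i\in P}w_i .
$$

The estimate $\hat w(P)$ is a maximizer of $L_P$ over $[w_n^*,1]$, with ties broken by any measurable rule. As $f_w$ is affine in $w$, the loglikelihood $\log L_P$ is concave.

## 4. Theoretical properties

Evers and Heaton take $w_i=\omega(i_1/n_1,\dots,i_d/n_d)$ for a continuous function $\omega:[0,1]^d\to(0,1)$. Their theorem is conclusion (4) below for such weights.

**Theorem (Asymptotic Consistency).** *Consider the model (1)–(2) with $\gamma$ fixed and with non-random weights $w_i\in[0,1]$, which may depend on $n$. Let $\mathcal P_n$ be random partitions of $I$ into rectangles, which may depend on the data. Suppose that, as $n\to\infty$,*

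*i. $\max_{P\in\mathcal P_n}\max_{i\in P}|w_i-\tilde w(P)|\to0$ in probability for some, possibly random, numbers $\tilde w(P)$, and*

*ii. $\min_{P\in\mathcal P_n}|P|/\log n\to\infty$ in probability.*

*Then*

$$
\max_{P\in\mathcal P_n}|\hat w(P)-\bar w(P)|\to0\quad\text{in probability}, \tag{3}
$$

$$
\max_{P\in\mathcal P_n}\max_{i\in P}|\hat w(P)-w_i|\to0\quad\text{in probability}. \tag{4}
$$

*Conclusion (3) requires only condition ii.*

The two conditions have separate roles. Condition ii. ensures that every region estimates its own average weight, even a region that straddles a jump in the weights. Condition i. makes that average close to each individual weight. As in the original paper, these are hypotheses on the partitions: we do not show that pruning or likelihood ratio stopping satisfies them.

The proof in appendix A rests on a finite-sample bound. For every non-random, non-empty $P\subseteq I$ and every $\varepsilon>0$ with $\varepsilon\ge w_n^*$,

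$$
\Pr\big(|\hat w(P)-\bar w(P)|>2\varepsilon\big)\le 2\exp(-c\varepsilon^2|P|). \tag{5}
$$

The idea is that an estimate beyond $\bar w(P)+2\varepsilon$ forces the likelihood at $\bar w(P)+2\varepsilon$ to be at least the likelihood at $\bar w(P)+\varepsilon$, whereas their ratio has an exponentially small mean.

## 5. Conclusion

We have derived the consistency theorem of Evers and Heaton from concavity, one integral identity, Markov's inequality and a union bound. No bound on the score or its derivatives is needed, which is why the weights may be arbitrary in $[0,1]$. The same argument shows that, under the size condition ii. alone, the fitted weights are uniformly consistent for the regional averages.

## Appendix A. Proof of the theorem

**A single region.** We prove (5), dropping $P$ from the notation for $L_P$, $\hat w$ and $\bar w$. For $\delta\in\{\varepsilon,-\varepsilon\}$ put

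$$
t=\bar w+\delta,\qquad u=\bar w+2\delta,
$$

and let $A$ be the event that $u$ lies strictly between $t$ and $\hat w$. The event in (5) is the union of these two events $A$, so it suffices to show that $\Pr(A)\le\exp(-c\varepsilon^2|P|)$.

We may assume that $A$ is non-empty. On $A$, both $t$ and $u$ lie strictly between $\bar w$ and $\hat w$, so they belong to $(0,1)$. Also $t\ge w_n^*$, since $t\ge\varepsilon$ if $\delta>0$ and $t>\hat w$ if $\delta<0$. Hence $L(\hat w)\ge L(t)$, and concavity of $\log L$ gives

$$
L(u)\ge L(t)\quad\text{on }A. \tag{6}
$$

Put $h=g-\phi$ and $J=\int h^2/f_t$. Since $\min(t,1-t)(g+\phi)\le f_t\le g+\phi$, we have $c\le J<\infty$. As $\int f_t=1$ and $\int h=0$,

$$
E\,\frac{f_u(X_i)}{f_t(X_i)}=\int\frac{(f_t+\delta h)\,\big(f_t+(w_i-t)h\big)}{f_t}=1+\delta(w_i-t)J. \tag{7}
$$

These expectations are positive, and $\sum_{i\in P}(w_i-t)=-\delta|P|$. By (6), Markov's inequality, independence and $1+y\le e^y$,

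$$
\Pr(A)\le E\,\frac{L(u)}{L(t)}=\prod_{i\in P}\big(1+\delta(w_i-t)J\big)\le\exp(-\delta^2J|P|)\le\exp(-c\varepsilon^2|P|).
$$

This proves (5).

**The lower limit.** We check that $w_n^*\to0$. Write $w=w_n^*$ and $T=\sqrt{2\log n}$. At $x=T$ zero is a posterior median, so $\{\mu>0\}$ has no more posterior mass than $\{\mu\le0\}$. By the symmetry of $\gamma$, this says

$$
w\int_0^\infty\big(\phi(T-v)-\phi(T+v)\big)\gamma(v)\,dv\le(1-w)\phi(T).
$$

Now $\phi(T-v)-\phi(T+v)=2\phi(T)e^{-v^2/2}\sinh(Tv)$, and $\sinh y\ge y$ for $y\ge0$. Therefore

$$
2wT\int_0^\infty ve^{-v^2/2}\gamma(v)\,dv\le1 .
$$

The integral is a positive constant and $T\to\infty$, so $w_n^*\to0$.

**All regions.** Fix $\varepsilon>0$, put $K=3/(c\varepsilon^2)$, and take $n$ so large that $w_n^*\le\varepsilon$. A rectangle is determined by two endpoints in each coordinate, so there are at most $\prod_jn_j^2=n^2$ rectangles. For each one with $|P|\ge K\log n$, the right-hand side of (5) is at most $2n^{-3}$. A union bound over this non-random family gives

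$$
\Pr\Big(\max_{P\in\mathcal P_n}|\hat w(P)-\bar w(P)|>2\varepsilon\Big)\le\frac2n+\Pr\Big(\min_{P\in\mathcal P_n}|P|<K\log n\Big).
$$

The right-hand side tends to zero by condition ii., which proves (3). Finally, for $i\in P\in\mathcal P_n$,

$$
|\hat w(P)-w_i|\le|\hat w(P)-\bar w(P)|+2\max_{j\in P}|w_j-\tilde w(P)|,
$$

so (3) and condition i. give (4). $\square$

*Remark.* The proof of (5) works for any non-random lower limit in $[0,\varepsilon]$. The theorem therefore also holds if the likelihood in region $P$ is maximized over $[0,1]$. It holds for $[w_{|P|}^*,1]$ as well, because for large $n$ we have $w^*_{|P|}\le\varepsilon$ whenever $|P|\ge K\log n$.
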